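\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Consistency of Metric and Non-Metric $K$-medoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Jiang showed that $K$-medoids is consistent and asymptotically equivalent to $K$-means with centers in the support of the distribution. We give a short, self-contained proof. Data points and centers are rounded to the same countable set, which yields one inequality between population and empirical risks, and the theorem follows by applying this inequality twice. The only probabilistic input is the law of large numbers for the frequency of an event. The proof uses neither weak convergence nor compactness, and it gives almost sure convergence in any separable metric space. The same rounding handles ordinal $K$-medoids, with either quadruple or triple comparisons.
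\end{abstract}

\section{Introduction}
\label{sec:intro}

A center-based clustering method summarizes a sample by $k$ points, and a basic question is whether these points become optimal for the population as the sample grows. For $K$-medoids, where the centers must be sample points, \citet{AJ} gave a positive answer. The purpose of this note is to give an elementary proof of their theorem.

\subsection{$K$-means and $K$-medoids}

The consistency of $K$-means is due to \citet{Pollard} in Euclidean spaces and to \citet{Parna} in separable metric spaces. $K$-medoids was introduced by \citet{KR}. To prove it consistent, \citet{AJ} reduce to a compact space and combine three lemmas. The first is a covering argument showing that the sample approaches the support in Hausdorff distance. The second, adapted from P\"arna, is a uniform law of large numbers, which rests on the weak convergence of empirical measures \citep{Varadarajan} and on a theorem of \citet{Rao} about equicontinuous classes. The third is the continuity of the risk in the centers.

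Later proofs treat the power losses $t^p$ through general continuity theorems. \citet{Jaffe} studies the optimal centers under Wasserstein convergence of the measure and Kuratowski convergence of the set of admissible centers. \citet{GJSS} study them under measured Gromov--Hausdorff convergence of compact spaces. These works also describe the limits of the centers themselves, which we do not, and both take the convergence of the empirical measure as an input. In another direction, the sampling bounds of \citet{BenDavid} control centers that are described by a few sample points. This covers medoids, but not centers ranging over the whole support, which the equivalence with $K$-means requires.

\begin{quote}
{\em We prove the theorem of \citet{AJ} from a single inequality. It takes the place of their three lemmas and of the theorems of Varadarajan and Rao, and it is proved in a few lines from the law of large numbers for Bernoulli variables.}
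\end{quote}

The ingredients are classical. Comparing two measures on cells of small diameter is a standard route to uniform laws; see \citet{Rao} and \citet{Dudley}. The passage from pointwise to $\ell^1$ convergence of the cell frequencies is the argument of \citet{Scheffe}. Approximating a fixed set of population centers by sample points is also a step in \citet{Jaffe} and \citet{GJSS}. The saving here comes from using the same cells for the data and for the centers, and from placing the first $k$ cells around a nearly optimal set of centers.

\subsection{Ordinal $K$-medoids}

When distances can be compared but not measured, one may run $K$-medoids on their ranks, an idea found for instance in \citet{Zadegan}. \citet{AJ} proved the consistency of two such procedures. On top of the metric theory, they use the law of large numbers for $U$-statistics and a Glivenko--Cantelli argument for quadruple comparisons, and the Dvoretzky--Kiefer--Wolfowitz inequality for triple comparisons.

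\begin{quote}
{\em We show that both rank criteria satisfy the same inequality as the metric risk, so that one proof serves all three settings.}
\end{quote}

\subsection{Setting and Content}

Let $(\cX,\dist)$ be a separable metric space and $Q$ a Borel probability measure whose support is bounded and has at least $k$ points. Let $x_1,x_2,\dots$ be independent with distribution $Q$. We write $\cX_n:=\{x_1,\dots,x_n\}$, and $Q_n$ for the empirical distribution of $x_1,\dots,x_n$.

By separability, the complement of $\supp(Q)$ is a countable union of null open sets, so the sample lies in $\supp(Q)$ almost surely. All the centers we consider lie there too. From now on we therefore take
\[
\cX=\supp(Q),
\]
so that $\cX$ is bounded and every ball of positive radius has positive mass. A {\em $k$-set} is a subset of $\cX$ with exactly $k$ points, and $\dist(x,A):=\min_{a\in A}\dist(x,a)$.

Section~\ref{sec:metric} contains the main theorem and its entire proof. Section~\ref{sec:ordinal} treats the ordinal procedures, and Section~\ref{sec:discussion} comments on the assumptions.

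\section{Consistency of $K$-Medoids}
\label{sec:metric}

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing. The risk of a $k$-set $A$ under a probability measure $P$ is
\[
L(A,P):=\int\min_{a\in A}\phi(\dist(x,a))\,dP(x)=\int\phi(\dist(x,A))\,dP(x).
\]
The optimal values of $K$-medoids, of $K$-means restricted to the support, and of the population problem are, respectively,
\[
V_n^*:=\min_{A\subset\cX_n,\,|A|=k}L(A,Q_n),\qquad
V_n:=\inf_{|A|=k}L(A,Q_n),\qquad
V:=\inf_{|A|=k}L(A,Q).
\]
The first is defined once the sample has $k$ distinct points, and then $V_n\le V_n^*$.

\begin{theorem}
\label{thm:metric}
With probability one, $V_n^*\to V$ and $V_n\to V$, and every sequence of $k$-sets $A_n$ with $L(A_n,Q_n)\le V_n^*+o(1)$ satisfies
\[
L(A_n,Q)\xrightarrow{n\to\infty}V.
\]
This applies in particular when $A_n$ is a solution to $K$-medoids or to restricted $K$-means.
\end{theorem}

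\begin{remark}
This contains Theorem~1 of \citet{AJ}, where two problems are called asymptotically equivalent if the difference of their optimal values tends to zero. That theorem assumes in addition that the space is locally compact and Polish and that $\phi$ vanishes exactly at $0$, and it asserts convergence in probability. We write infima because, even under those assumptions, a minimum need not exist (Section~\ref{sec:compact}).
\end{remark}

Call $\pi:\cX\to\cX$ a {\em $\delta$-rounding} if it is Borel, has countable range, and satisfies $\dist(x,\pi(x))\le\delta$ for all $x$. The proof rests on the inequality
\begin{equation}
\label{key}
|L(A,Q)-L(B,Q_n)|\le\eps\quad\text{for all $k$-sets $A,B$ with }\pi(A)=\pi(B),
\end{equation}
which Lemma~\ref{lem:round} below establishes for $\delta$ small and $n$ large.

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Fix $\eps>0$ and a $k$-set $Z=\{z_1,\dots,z_k\}$ with $L(Z,Q)\le V+\eps$. Take $\delta$ from Lemma~\ref{lem:round}, decreased if necessary so that the closed balls of radius $\delta$ around $z_1,\dots,z_k$ are disjoint. Extend $z_1,\dots,z_k$ to a dense sequence in $\cX$, and let $\pi(x)$ be its first term at distance at most $\delta$ from $x$. Then $\pi$ is a $\delta$-rounding that maps each of the $k$ balls to its center.

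These balls have positive mass, so almost surely each contains a sample point for $n$ large. Picking one from each gives a $k$-set $B\subset\cX_n$ with $\pi(B)=\pi(Z)$. Let $n$ also be large enough for \eqref{key} to hold, and let $A$ be any $k$-set with $L(A,Q_n)\le V_n^*+\eps$. Since $V_n^*\le L(B,Q_n)$, applying \eqref{key} to the pairs $(A,A)$ and $(Z,B)$ gives
\[
V\le L(A,Q)\le L(A,Q_n)+\eps\le L(B,Q_n)+2\eps\le L(Z,Q)+3\eps\le V+4\eps.
\]
So $L(A,Q)$ and $L(A,Q_n)$ are within $4\eps$ of $V$ for every such $A$. The same is true of $V_n^*$, which is one of these values $L(A,Q_n)$, and of $V_n$, which is their infimum. Taking $\eps=1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\subsection{Rounding Lemma}

\begin{lemma}
\label{lem:round}
For every $\eps>0$ there is $\delta>0$ such that, for any $\delta$-rounding $\pi$, almost surely \eqref{key} holds for all large $n$.
\end{lemma}

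\begin{proof}
Choose $\delta$ so that $|\phi(s)-\phi(t)|\le\eps/3$ whenever $s,t\in[0,\diam\cX]$ and $|s-t|\le2\delta$. For $z$ in the countable range of $\pi$, let $p(z):=Q(\pi^{-1}(z))$ and $p_n(z):=Q_n(\pi^{-1}(z))$. By the strong law of large numbers, almost surely $p_n(z)\to p(z)$ for every $z$. As $p$ and $p_n$ both sum to one,
\begin{equation}
\label{Delta}
\Delta_n:=\sum_z|p(z)-p_n(z)|=2\sum_z\big(p(z)-p_n(z)\big)_+\longrightarrow0,
\end{equation}
by dominated convergence, each term of the last sum being at most $p(z)$.

Suppose that $\pi(A)=\pi(B)=C$. Since $\pi$ moves every point by at most $\delta$, both $\dist(x,A)$ and $\dist(x,B)$ are within $2\delta$ of $\dist(\pi(x),C)$. Applying $\phi$ and integrating, we get
\[
\Big|L(A,Q)-\sum_z p(z)\,\phi(\dist(z,C))\Big|\le\frac\eps3,\qquad
\Big|L(B,Q_n)-\sum_z p_n(z)\,\phi(\dist(z,C))\Big|\le\frac\eps3.
\]
The two sums differ by at most $\phi(\diam\cX)\,\Delta_n$, which does not depend on $A$ or $B$ and is eventually below $\eps/3$.
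\end{proof}

\section{Consistency of Ordinal $K$-Medoids}
\label{sec:ordinal}

The proof of Theorem~\ref{thm:metric} applies word for word to any bounded criterion for which Lemma~\ref{lem:round} holds. We use this to recover Theorems~2 and~3 of \citet{AJ}. In both settings, ordinal $K$-medoids minimizes an average rank $S_{\rm rank}(A,Q_n)$ over $k$-sets $A\subset\cX_n$. Below, $Y$ and $Y'$ are independent with distribution $Q$, and distribution functions are defined on the whole real line. The two theorems are proved together in Section~\ref{sec:ordinal-lemma}.

\subsection{Quadruple Comparisons}

Here the distance from $x_i$ to its nearest center is ranked among all pairwise distances. With $G(t):=\P(\dist(Y,Y')\le t)$, the empirical and population criteria are
\[
S_{\rm rank}(A,Q_n):=\frac1n\sum_{i=1}^n\frac{\#\{l<m:\dist(x_l,x_m)\le\dist(x_i,A)\}}{n(n-1)/2},\qquad
S(A,Q):=\int G(\dist(x,A))\,dQ(x).
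\]

\begin{theorem}
\label{thm:quad}
Suppose that $G$ is continuous. If $A_n^*$ solves ordinal $K$-medoids with quadruple comparisons, then $S(A_n^*,Q)\to\inf_{|A|=k}S(A,Q)$ almost surely.
\end{theorem}

\subsection{Triple Comparisons}

Here the same distance is ranked only among the distances from $x_i$. With $G^x(t):=\P(\dist(x,Y)\le t)$, the criteria become
\[
S_{\rm rank}(A,Q_n):=\frac1n\sum_{i=1}^n\frac{\#\{j\ne i:\dist(x_i,x_j)\le\dist(x_i,A)\}}{n-1},\qquad
S(A,Q):=\int G^x(\dist(x,A))\,dQ(x).
\]

\begin{theorem}
\label{thm:triple}
Suppose that $G^x$ is continuous for $Q$-almost every $x$. If $A_n^*$ solves ordinal $K$-medoids with triple comparisons, then $S(A_n^*,Q)\to\inf_{|A|=k}S(A,Q)$ almost surely.
\end{theorem}

\begin{remark}
\citet{AJ} assume that $(x,t)\mapsto G^x(t)$ is jointly continuous on $\cX\times(0,\infty)$. Outside the trivial case of a one-point support, this rules out atoms, because an atom $a$ makes $G^x$ jump at $\dist(x,a)>0$ for $x\ne a$. Each $G^x$ is then continuous at $0$ as well, and our hypothesis holds.
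\end{remark}

\subsection{Ordinal Rounding Lemma}
\label{sec:ordinal-lemma}

For $u=(x,y,y')\in\cX^3$, let $\rho(u):=\dist(y,y')$ in the quadruple case and $\rho(u):=\dist(x,y)$ in the triple case. Writing $P^3$ for the threefold product of $P$, define
\[
g_A(u):=\dist(x,A)-\rho(u),\qquad T(A,P):=P^3(g_A\ge0).
\]

\begin{lemma}
\label{lem:ordinal}
Under the hypothesis of Theorem~\ref{thm:quad} or of Theorem~\ref{thm:triple}, respectively, Lemma~\ref{lem:round} holds with $T$ in place of $L$.
\end{lemma}

\begin{proof}
Let $\pi$ be a $\delta$-rounding, suppose that $\pi(A)=\pi(B)=C$, and put $h(u):=g_C(\pi(x),\pi(y),\pi(y'))$. Both $g_A$ and $g_B$ are within $4\delta$ of $h$. An event that depends only on the three rounded coordinates has probabilities under $Q^3$ and $Q_n^3$ that differ by at most $3\Delta_n$, as one sees by replacing $Q$ with $Q_n$ in one coordinate at a time. Hence
\begin{align*}
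T(B,Q_n)&\le Q_n^3(h\ge-4\delta)\le Q^3(g_A\ge-8\delta)+3\Delta_n,\\
T(B,Q_n)&\ge Q_n^3(h\ge4\delta)\ge Q^3(g_A\ge8\delta)-3\Delta_n.
\end{align*}
Let $\omega_x$ be the modulus of continuity of the distribution function of $\rho(x,Y,Y')$, which is $G$ or $G^x$. The two bounds and Fubini's theorem give
\[
|T(A,Q)-T(B,Q_n)|\le Q^3(|g_A|\le8\delta)+3\Delta_n\le\int\omega_x(16\delta)\,dQ(x)+3\Delta_n.
\]
A continuous distribution function is uniformly continuous, and $\omega_x\le1$, so the integral tends to zero with $\delta$ by dominated convergence. Choose $\delta$ to make it at most $\eps/2$, and apply \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:quad} and~\ref{thm:triple}]
In both cases,
\[
T(A,Q)=S(A,Q),\qquad T(A,Q_n)=\frac1n+\Big(1-\frac1n\Big)S_{\rm rank}(A,Q_n),
\]
where the term $1/n$ comes from the indices $l=m$, or $j=i$, that the ranks leave out. Thus $A_n^*$ minimizes $T(\cdot,Q_n)$ over the $k$-sets contained in $\cX_n$. By Lemma~\ref{lem:ordinal}, the proof of Theorem~\ref{thm:metric} applies to $T$ and gives the claim.
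\end{proof}

\section{Discussion}
\label{sec:discussion}

We have derived the consistency of metric and ordinal $K$-medoids from the convergence of countably many cell frequencies. We close with two comments on the assumptions.

\subsection{The Role of Compactness}
\label{sec:compact}

The proof in \citet{AJ} starts by deducing compactness from boundedness and local compactness. This is valid for closed subsets of a finite-dimensional normed space, their main example, but not in general. Take $\cX=\{1,2,\dots\}$ with masses $q_i=\frac13(\frac23)^{i-1}$, and set
\[
r_i:=\frac{1+1/i}{1-2q_i}\in(1,6],\qquad \dist(i,j):=r_i+r_j\quad(i\ne j).
\]
This space is countable, bounded, complete and discrete, hence locally compact and Polish. Yet every finite sample is at Hausdorff distance at least $2$ from it. Moreover, for $k=1$ and $\phi(t)=t$,
\[
L(\{a\},Q)=\sum_{i\ne a}q_i(r_i+r_a)=\sum_iq_ir_i+1+\frac1a,
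\]
so the population infimum is not attained. Theorem~\ref{thm:metric} shows that their statement is nevertheless true in its full generality once the minimum is read as an infimum.

\subsection{Dependent Samples}

Independence served only to ensure that $Q_n(D)\to Q(D)$ almost surely for each fixed Borel set $D$. This gives both \eqref{Delta} and the presence of a sample point in each of the $k$ balls. By Birkhoff's ergodic theorem, all three theorems therefore hold, with the same proofs, for any stationary ergodic sequence with marginal distribution $Q$.

\end{document}
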